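# Parametric Resonance in Networked Oscillators at Finite Amplitude

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study undamped linear oscillator networks with periodically modulated edge weights. The known instability criterion places Arnold tongues at sums of natural frequencies, and concerns a fixed network as the amplitude $\epsilon$ tends to zero. We prove criteria at finite $\epsilon$. Whenever the stiffness remains positive definite, the total growth rate obeys an exact sum rule over the forcing frequency. Averaged over a window of width $\eta\gg\epsilon$ in a bounded frequency range, it matches the first-order tongue areas with relative error $O(\epsilon^2/\eta^2)$, however much the tongues overlap. For unit weights, bounded degree and a bounded number of forced edges, the constant is independent of the network size. For a single forced edge we also give a pointwise criterion with an explicit error, under a hypothesis that cannot simply be dropped. Finally, a unit-weight ring with one forced edge is unstable at any given frequency in $(0,4)$ and any given positive amplitude once it is large enough, with a total growth rate bounded away from zero.

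## I. Introduction and Problem Formulation

Periodic modulation of a stiffness can destabilize an oscillator at arbitrarily small amplitude. Chikmagalur and Bamieh [1] studied this effect in the network model

$$\ddot\phi+(L+\epsilon P\cos\omega t)\,\phi=0, \tag{1}$$

where $L$ is a graph Laplacian and $P\ne0$ is the Laplacian of the forced subnetwork. Let $\Omega_l^2$ be the nonzero eigenvalues of $L$, with real orthonormal eigenvectors $\mathbf v_l$, and put

$$\omega_{lm}=\Omega_l+\Omega_m,\qquad a_{lm}=\frac{|\mathbf v_l^TP\mathbf v_m|}{2\sqrt{\Omega_l\Omega_m}}. \tag{2}$$

Their main theorem, derived by multiple scales for a single forced edge, asserts instability along $\omega=\omega_{lm}+a\epsilon+O(\epsilon^2)$ as $\epsilon\to0$ whenever $|a|<a_{lm}$.

First-order criteria of this kind go back to Hsu [2] and to the Hamiltonian theory in [3], and have been extended to weak damping [4]. They fix the system before letting $\epsilon\to0$. A network with $n$ modes has up to $n(n+1)/2$ first-order tongues, so at fixed $\epsilon$ they soon overlap. Overlap has been observed under full-network forcing, where the modes decouple [5], and exploited for amplification in periodic arrays [6]. We address the following questions for general networks.

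- What do the numbers (2) determine at finite amplitude?
- Can the error be controlled without separating eigenvalues or tongues?
- When does the pointwise criterion of [1] hold?
- On a ring, each tongue narrows as nodes are added. Does the instability disappear?

Our starting point is the harmonicity of the summed Lyapunov exponent in a complex spectral parameter. This idea underlies the trace formulas for scalar periodic operators [7], [8] and for matrix Schrödinger and Dirac operators [9], [10]. We also adapt a Riccati identity of the kind used by Kotani and Simon [11]. Here the parameter $1/\omega$ multiplies a matrix with distinct, time-dependent frequencies, and the main new step is a relative error estimate free of spectral gaps.

Section II gives the sum rule. Section III contains the main theorem and its pointwise companion. Section IV treats rings and tori, and Section V lists open questions. The longer proofs are in the appendices.

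### A. Laplacians and Growth Rates

Graphs are connected and undirected, with positive weights. The mean of $\phi$ decouples, so all matrices act on $\mathbf 1^\perp$. There $L$ is positive definite, with frequencies $\Omega_{\min}\le\Omega_l\le\Omega_{\max}$. The quantity $\Omega_{\max}^2$ is at most twice the largest weighted degree.

For a single edge $e$ with weight $w_e$ and incidence vector $b$, we take $P=bb^T$. Its effective resistance is $R=b^TL^{-1}b\le1/w_e$.

Let $\rho_j$ be the Floquet multipliers over the period $2\pi/\omega$, counted with multiplicity. The *total growth rate* and the set of unstable frequencies are

$$\Gamma(\omega)=\frac{\omega}{2\pi}\sum_j\log^+|\rho_j|,\qquad U=\{\omega>0:\Gamma(\omega)>0\}.$$

We write $\langle\cdot\rangle$ for the average over $\tau=\omega t\in[0,2\pi]$, a prime for $d/d\tau$, and $|U|$ for Lebesgue measure. Sums over $l,m$ run over ordered pairs.

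### B. The Area of a Tongue

In an isolated tongue, first-order theory assigns to each ordered pair the growth rate $\frac12\big(\epsilon^2a_{lm}^2-(\omega-\omega_{lm})^2\big)^{1/2}$. The area under this curve is $\frac\pi4\epsilon^2a_{lm}^2$. We will see that these areas remain accurate after the individual tongues have merged.

## II. An Exact Sum Rule

The first result allows any subnetwork, any smooth waveform, and different phases on different edges.

**Theorem 1 (Sum rule).** *Let $K(\tau)$ be real symmetric, positive definite, $2\pi$-periodic and $C^2$. Denote its eigenvalues by $\Omega_l(\tau)^2$ and its orthonormal eigenvectors by $\mathbf v_l(\tau)$. For $\ddot\phi+K(\omega t)\phi=0$,*

$$\int_0^\infty\Gamma(\omega)\frac{d\omega}{\omega^3}=\frac\pi8\Big\langle\sum_{l,m}\frac{(\mathbf v_l^TK'\mathbf v_m)^2}{\Omega_l\Omega_m(\Omega_l+\Omega_m)^3}\Big\rangle. \tag{3}$$

For (1), the right side is $\frac\pi2\epsilon^2\langle\sin^2\tau\sum a_{lm}^2/\omega_{lm}^3\rangle$, with (2) evaluated on the frozen network $L+\epsilon P\cos\tau$. Thus first-order data determine exactly the weighted area of the tongues of all orders. With one mode, (3) is a form of the scalar trace formula, cf. [8].

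To convert areas into widths, we bound the height.

**Lemma 1.** *If $L-\epsilon P>0$, then system (1) satisfies*

$$\Gamma(\omega)\le\beta\omega,\qquad \beta:=\frac1{4\pi}\log\frac{\det(L+\epsilon P)}{\det(L-\epsilon P)}.$$

*For a single edge, $\beta=\operatorname{artanh}(\epsilon R)/2\pi$.*

Theorem 1 and Lemma 1 are proved in Appendix A.

**Corollary 1.** *Force one edge, with $0<\epsilon R<1$. Let $\lambda=b^TLb/2$, which is $w_e$ plus the mean weighted degree of the endpoints. The unstable periods $\{2\pi/\omega:\omega\in U\}$ have measure at least*

$$\frac{\pi^3\epsilon^2}{8\,\lambda^{5/2}\operatorname{artanh}(\epsilon R)}.$$

*Proof.* The numbers $(b^T\mathbf v_l(\tau))^2/2$ form a probability vector, under which $\Omega_l(\tau)^2$ has mean $\lambda+2\epsilon\cos\tau$. Also

$$\Omega_l\Omega_m(\Omega_l+\Omega_m)^3\le8\big((\Omega_l^2+\Omega_m^2)/2\big)^{5/2}.$$

Apply Jensen's inequality over $(l,m)$, and then over $\tau$ with weight $2\sin^2\tau$. This shows that (3) is at least $\pi\epsilon^2/(32\lambda^{5/2})$. By Lemma 1, (3) is at most $\beta\int_U\omega^{-2}d\omega$, which is $\beta/2\pi$ times the measure in question. ∎

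Since $R\le1/w_e$, for $\epsilon<w_e$ this gives a bound involving only the forced edge and its endpoints. On two nodes, as $\epsilon\to0$, the bound is $\pi^2/16$ times the width of the first tongue.

## III. Subnetwork Parametric Excitation

We now localize the sum rule near a frequency $\omega_0\ge0$. For a resolution $\eta>0$, define

$$W_\eta(\omega)=\frac1\omega\left[\frac1{\eta^2+(\omega-\omega_0)^2}+\frac1{\eta^2+(\omega+\omega_0)^2}\right],\qquad \mu_\eta=\sum_{l,m}a_{lm}^2W_\eta(\omega_{lm}).$$

With $Q=L^{-1/2}PL^{-1/2}$, set

$$\kappa=\min\Big\{\|Q\|_F,\ \Big(1+\log\frac{\Omega_{\max}}{\Omega_{\min}}\Big)\|Q\|_2\Big\},\qquad \theta=\epsilon\kappa\,\frac{\sqrt{\eta^2+\omega_0^2}+2\Omega_{\max}}{\eta}.$$

**Theorem 2 (Finite-amplitude instability criteria).** *For every network, every forced subnetwork, and all $\epsilon,\eta>0$ and $\omega_0\ge0$ with $\theta\le1/4$,*

$$\left|\frac{\int_0^\infty\Gamma(\omega)W_\eta(\omega)\,d\omega}{\frac\pi4\epsilon^2\mu_\eta}-1\right|\le100\,\theta^2. \tag{4}$$

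*Moreover, with $J=\{\omega>0:|\omega-\omega_0|<\sqrt5\,\eta\}$,*

$$|U\cap J|\ge\frac{\pi\epsilon^2\eta^2}{8\beta}\Big[(1-100\theta^2)\mu_\eta-\tfrac32(1+100\theta^2)\mu_{2\eta}\Big]. \tag{5}$$

The proof is in Appendix B. Several consequences are worth noting.

- Nothing is assumed about multiplicities, gaps or coincident resonances. The error is relative, and the resolution can be of order $\epsilon$, which is the scale of a single tongue.
- For one edge, $\kappa=R\le1/w_e$. For $r$ edges carrying their weights from $L$, we have $\|Q\|_2\le1$ and $\kappa\le\sqrt r$. These bounds do not involve the network size. If arbitrarily many such edges are forced, $\kappa$ is at most logarithmic in $\Omega_{\max}/\Omega_{\min}$.
- Fix a network with $a_{lm}>0$, and take $\omega_0=\omega_{lm}$ and $\eta=100\kappa\Omega_{\max}\epsilon$. For small $\epsilon$ we have $\theta\le1/20$, while $\eta^2\mu_\eta$ has a positive limit and $\mu_{2\eta}/\mu_\eta\to1/4$. By (5), a set of frequencies of measure at least $c\epsilon$, within $O(\epsilon)$ of $\omega_{lm}$, is always unstable.

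### A. Generalization to Other Waveforms

Replace $P\cos\tau$ by a real symmetric $C^2$ function $\sum_{k\ne0}P_ke^{ik\tau}$. In the definition of $\kappa$, replace each norm of $Q$ by the sum over $k$ of the same norm of $L^{-1/2}P_kL^{-1/2}$. For $\theta\le1/4$, estimate (4) then holds with $25\theta$ in place of $100\theta^2$ and with

$$\mu_\eta=\sum_{k\ge1}\sum_{l,m}\frac{|\mathbf v_l^TP_k\mathbf v_m|^2}{k\,\Omega_l\Omega_m}\,W_\eta(\omega_{lm}/k).$$

This is proved at the end of Appendix B.

### B. A Pointwise Criterion for a Single Edge

Let $P=bb^T$. Choose the eigenvectors so that at most one in each eigenspace is not orthogonal to $b$. With $\alpha_l=(b^T\mathbf v_l)^2/2\Omega_l$, we then have $a_{lm}=\sqrt{\alpha_l\alpha_m}$. Define the transfer function $g$ and the continued fraction $G$ by

$$g(z)=b^T(L-z^2)^{-1}b,\qquad G(z)=\frac{g(z)}{1-\frac{\epsilon^2}4\,g(z)\,G(z+\omega)}. \tag{6}$$

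The next lemma adapts the classical continued-fraction treatment of Mathieu's equation [12].

**Lemma 2.** *For every $\epsilon>0$, the continued fraction converges to a holomorphic function on $\{\operatorname{Re}z>0,\ \operatorname{Im}z\ne0\}$. It commutes with conjugation, preserves the sign of $\operatorname{Im}z$, and satisfies $|G(z)|\le1/(\operatorname{Re}z\,|\operatorname{Im}z|)$. Each root of*

$$\tfrac{\epsilon^2}4\,G(\nu)\,G(\omega-\nu)=1,\qquad 0<\operatorname{Re}\nu<\omega,\quad\operatorname{Im}\nu>0, \tag{7}$$

*gives a Floquet solution with growth rate $\operatorname{Im}\nu$. Distinct roots give distinct multipliers.*

**Theorem 3 (Pointwise criterion).** *Let $0<\epsilon a_{lm}<\min(\Omega_l,\Omega_m)$, and let $\omega=\omega_{lm}+\epsilon a_{lm}x$ with $|x|<1$. Put $\gamma_0=\frac12\epsilon a_{lm}\sqrt{1-x^2}$. For $j\in\{l,m\}$, let $\mathcal D_j$ be the closed disc of radius $\gamma_0/2$ about $\Omega_j+\frac12\epsilon a_{lm}x+i\gamma_0$. Set*

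$$\delta=\epsilon\,\frac{\max(\alpha_l,\alpha_m)}{a_{lm}}\ \max_{j\in\{l,m\}}\max_{z\in\mathcal D_j}\left(\Big|g(z)-\frac{\alpha_j}{\Omega_j-z}\Big|+|G(z+\omega)|\right).$$

*If $x^2\le1-8\delta$, then (1) is unstable. It has a Floquet solution whose growth rate $\gamma$ satisfies $|\gamma/\gamma_0-1|\le3\delta/(1-x^2)$.*

Both statements are proved in Appendix C.

To recover the theorem of [1], fix the network and suppose that neither $\Omega_l+\omega_{lm}$ nor $\Omega_m+\omega_{lm}$ is a pole of $g$. Keep $x$ in a compact subset of $(-1,1)$. On the discs, $g(z+\omega)=O(1)$, and $G(z+2\omega)=O(1/\epsilon)$ by Lemma 2. Hence $G(z+\omega)=O(1)$ and $\delta=O(\epsilon)$, which gives the asserted instability.

### C. The Effect of a Third Mode

The derivation in [1] treats one resonant pair at a time. Simultaneous sum and difference resonances are known to interact [13, Ch. 5]. The following example shows that the theorem of [1] needs an extra hypothesis, even for unweighted graphs.

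**Proposition 1.** *Glue six copies of the complete graph $K_9$ at one common vertex, and force an edge at that vertex. There are modes with $\omega_{lm}=4$ and $a_{lm}>0$. Nevertheless, at $\omega=4$ all solutions in $\mathbf 1^\perp$ are bounded for every sufficiently small $\epsilon$.*

*Proof.* The nonzero eigenvalues are $1,9,49$. The squared projections of $b$ on their eigenspaces are $5/48$, $7/8$, $49/48$. Indexing by frequency, we get $(\alpha_1,\alpha_3,\alpha_7)=(5,14,7)/96$, so $a_{13}>0$ and $\omega_{13}=4$.

Modes orthogonal to $b$ are unforced. The three others have complex amplitudes $y_\sigma$, $\sigma\in\{\pm1,\pm3,\pm7\}$, satisfying

$$\dot y_\sigma=i\sigma y_\sigma+i\epsilon\operatorname{sgn}(\sigma)\,\alpha_{|\sigma|}\cos(4t)\sum_{\sigma'}y_{\sigma'}.$$

At $\epsilon=0$, the indices $-1,3,7$ give the semisimple multiplier $-i$, and the others give $i$. By first-order eigenvalue perturbation, $-i$ splits into $-i\big(1+\frac{i\pi}2\epsilon\xi+o(\epsilon)\big)$, where $\xi$ runs over the eigenvalues of

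$$\frac12\begin{pmatrix}0&-\alpha_1&0\\ \alpha_3&0&\alpha_3\\0&\alpha_7&0\end{pmatrix}.$$

These are the distinct real numbers $0$ and $\pm\sqrt7/96$. The spectrum of a real symplectic matrix is invariant under $\rho\mapsto1/\bar\rho$. This map moves each of the three multipliers by $o(\epsilon)$, so it fixes each one. They and their conjugates are therefore simple and lie on the unit circle. ∎

The center of the predicted tongue is stable in this example. By Theorem 2, its area reappears within $O(\epsilon)$ of $\omega=4$.

## IV. Stability Analysis for Rings and Tori

Consider a unit-weight ring or torus with one forced edge. On the $N$-node ring, every slope $a_{lm}$ is $O(1/N)$ [1]. The instability as a whole does not decay with $N$.

**Theorem 4.**

1. *For each compact $\mathcal C\subset(0,4)\times(0,\infty)$ there are $c>0$ and $N_0$ such that the ring satisfies $\Gamma(\omega)\ge c$ for all $N\ge N_0$ and all $(\omega,\epsilon)\in\mathcal C$.*
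2. *For each compact $I\subset(4/3,4)$ there are $c,C>0$ such that the ring is unstable at every $\omega\in I$ whenever $CN^{-1/2}\le\epsilon\le c$.*
3. *For each $d\ge1$ and each open interval $I\subset(0,4\sqrt d)$ there are $c,\epsilon_0>0$ and $N_0$ such that the $d$-dimensional torus with $N^d$ nodes satisfies $|U\cap I|\ge c\epsilon$ for all $N\ge N_0$ and $0<\epsilon\le\epsilon_0$.*

The proof is in Appendix D. Part 1 has no smallness condition on $\epsilon$ and no exceptional frequencies.

The endpoint $4$ is sharp as $\epsilon\to0$. Indeed, Krein's central stability zone [3] excludes exponential growth when $0<K\le\Omega_+^2$ and $\omega>2\Omega_+$. The ring is therefore stable for $\epsilon<1$ and $\omega>4\sqrt{1+\epsilon}$.

## V. Conclusion and Further Questions

- The first-order tongue areas control the total growth rate at finite amplitude, even when individual tongues overlap or split.
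- A single forced edge yields a set of unstable periods whose size is bounded below by local data.
- Enlarging a ring eventually removes all stable frequencies from any compact part of $(0,4)$.

We have not treated damping. This matters for large rings, since the proof of Theorem 4 produces order $N$ unstable modes with rates of order $1/N$ each. We also do not know whether part 1 of that theorem extends to $d\ge2$, or whether the logarithm in $\kappa$ can be removed.

## Appendix

### A. Complex Frequencies and the Sum Rule

Let $K$ be as in Theorem 1, of size $n$, and put $S=K^{1/2}$.

**Lemma 3.** *For $p=\eta+i\omega_0$ with $\eta>0$, the equation $pM'=K-M^2$ has exactly one periodic solution with $M=M^T$ and $X:=\operatorname{Re}M>0$. It satisfies*

$$\int_0^\infty\Gamma W_\eta\,d\omega=\frac{\pi\mathcal E}{2|p|^2},\qquad\mathcal E:=\big\langle\|X^{-1/2}(M-S)\|_F^2\big\rangle. \tag{8}$$

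*Proof.* For $s=s_1+is_2\in\mathbb C$, consider the system $\phi'=s\psi$, $\psi'=sK\phi$. Let $u(s)=\frac1{2\pi}\sum\log^+|\rho_j(s)|$. This function is continuous on $\mathbb C$, and $u(\pm i/\omega)=\Gamma(\omega)/\omega$.

*Existence and uniqueness.* Let $s=1/p$, so that $s_1>0$. Along nonzero solutions,

$$(\operatorname{Re}\phi^*\psi)'=s_1(|\psi|^2+\phi^*K\phi)>0.$$

Hence no multiplier has modulus one. The form $\operatorname{Re}\phi^*\psi$ is positive on solutions decaying at $-\infty$ and negative on those decaying at $+\infty$. Its signature is $(n,n)$, so both spaces have dimension $n$.

The first space is a graph $\psi=M(\tau)\phi$, where $M$ is periodic and solves the Riccati equation. For two solutions in this space, $\phi_1^T\psi_2-\psi_1^T\phi_2$ is constant and tends to zero. Thus $M=M^T$, and then $X>0$.

Conversely, the graph of any such $M$ is an invariant subspace on which the form is positive. Its multipliers lie outside the unit circle, which proves uniqueness.

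*An identity for $u$.* The product of the outer multipliers is holomorphic in $s$, so $u$ is harmonic for $s_1>0$. Write $M=X+iY$. Liouville's formula gives $u=\langle s_1\operatorname{tr}X-s_2\operatorname{tr}Y\rangle$. Moreover,

$$0=\langle(\log\det X)'\rangle=\big\langle s_1\operatorname{tr}X^{-1}(K-X^2+Y^2)+2s_2\operatorname{tr}Y\big\rangle.$$

Eliminating $\langle\operatorname{tr}Y\rangle$ gives

$$u=\tfrac{s_1}2\big\langle\operatorname{tr}X^{-1}(K+X^2+Y^2)\big\rangle=s_1\langle\operatorname{tr}S\rangle+\tfrac{s_1}2\mathcal E. \tag{9}$$

*Large real $s$.* Here $M$ is real by uniqueness, and $E=M-S$ satisfies

$$E'=-\tfrac s2\big[(M+S)E+E(M+S)\big]-S'.$$

Take the trace against $E$ at a maximum of $\|E\|_F$. Since $M+S\ge S>0$, this gives $E=O(1/s)$ uniformly in $\tau$. Define $H$ by $SH+HS=S'$. Then $F=sE+H$ satisfies

$$F'=-s(SF+FS)-s^2E^2+H',$$

and the same argument gives $F=O(1/s)$. Therefore

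$$s^2\mathcal E\to\langle\operatorname{tr}S^{-1}H^2\rangle\qquad(s\to+\infty). \tag{10}$$

*Poisson representation.* By Herglotz's theorem, a nonnegative harmonic function that is continuous on the closed half-plane equals $\sigma s_1$ plus the Poisson integral of its boundary values. Here $\sigma=\lim_{s\to+\infty}u(s)/s$, which is $\langle\operatorname{tr}S\rangle$ by (9) and (10).

The map $s\mapsto1/s$ turns the Poisson integral into $\frac\eta\pi\int_0^\infty\Gamma W_\eta\,d\omega$. Comparison with (9), using $s_1=\eta/|p|^2$, proves (8). ∎

**Proof of Theorem 1.** Take $\omega_0=0$ and let $\eta\downarrow0$, so that $W_\eta\uparrow2/\omega^3$. Equations (8) and (10) give

$$\int_0^\infty\Gamma\omega^{-3}d\omega=\tfrac\pi4\langle\operatorname{tr}S^{-1}H^2\rangle.$$

In an eigenbasis of $K(\tau)$, we have $H_{lm}=K'_{lm}/(\Omega_l+\Omega_m)^2$. Symmetrizing the trace in $l,m$ gives (3). ∎

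**Proof of Lemma 1.** In the coordinates $(S^{1/2}\phi,\ S^{-1/2}\dot\phi)$, the symmetric part of the generator is $\operatorname{diag}(C,-C)$, where $C=\frac12S^{-1/2}\dot SS^{-1/2}$. The logarithmic growth rate of volumes of any dimension is thus at most the trace norm of $C$.

Since $\dot K$ is semidefinite, so is $\dot S=\int_0^\infty e^{-rS}\dot Ke^{-rS}dr$. The trace norm of $C$ is therefore $\frac14|\frac d{dt}\log\det K|$. Its integral over one period is $2\pi\beta$. ∎

### B. Proof of Theorem 2

Write

$$\Omega=L^{1/2},\qquad A=\tfrac12\Omega^{1/2}Q\Omega^{1/2},\qquad p=\eta+i\omega_0,\qquad\Lambda=|p|+2\Omega_{\max}.$$

In the eigenbasis of $L$, $|A_{lm}|=a_{lm}$. The substitution $M=\Omega^{1/2}(I+Z)(I-Z)^{-1}\Omega^{1/2}$ transforms the Riccati equation into

$$pZ'+\Omega Z+Z\Omega=\mathcal N(Z):=\epsilon\cos\tau\,(I-Z)A(I-Z). \tag{11}$$

Let $\mathcal R_p$ invert the left side on periodic functions. It divides the $(l,m)$ entry of the $k$th Fourier coefficient by $ikp+\omega_{lm}$. We also use $\mathcal R_0$, obtained by setting $p=0$. The denominators satisfy

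$$|ikp+\omega_{lm}|\ge|k|\eta,\qquad|ikp+\omega_{lm}|\ge\omega_{lm}\eta/|p|. \tag{12}$$

We allow complex $\epsilon$ with $\theta=|\epsilon|\kappa\Lambda/\eta\le1/4$.

#### 1) A fixed point

Let $\|\cdot\|$ be the matrix norm that attains the minimum in $\kappa$. For symmetric $Z$, put

$$\hat Z=\Omega^{1/2}Z\Omega^{-1/2},\qquad\|Z\|_a=\sum_k\|\hat Z_k\|,$$

where $\hat Z_k$ are the Fourier coefficients. Then

$$\widehat{\mathcal R_p\mathcal N(Z)}=\tfrac\epsilon2\,\Omega\mathcal R_p\big[\cos\tau\,(I-\hat Z^T)Q(I-\hat Z)\big].$$

We bound $\Omega\mathcal R_p$ on each Fourier coefficient.

For $k\ne0$, its norm is at most $\Omega_{\max}/\eta$ in either matrix norm. Indeed, $\mathcal R_p$ is then an integral of the isometries $F\mapsto e^{\pm it\Omega}Fe^{\pm it\Omega}$ against a weight of modulus $e^{-|k|\eta t}$, $t>0$.

For $k=0$, and on every coefficient when $p=0$, the multiplier is $\Omega_l/\omega_{lm}$. Its norm is at most $1$ for the Frobenius norm. For the operator norm it is at most

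$$\int_0^\infty\|\Omega e^{-t\Omega}\|_2\,dt\le1+\log(\Omega_{\max}/\Omega_{\min}),$$

as one sees by splitting the integral at $1/\Omega_{\max}$ and $1/\Omega_{\min}$.

Consequently, both $\mathcal R_p\mathcal N$ and $\mathcal R_0\mathcal N$ map the ball $\|Z\|_a\le1/5$ into the ball of radius $\frac\theta2(6/5)^2<1/5$. Their Lipschitz constants are at most $6\theta/5<1$. Call their fixed points $Z$ and $Z^0$. Both are holomorphic in $\epsilon$.

For symmetric $Z$, the matrix $Z^*Z$ is similar to $\bar{\hat Z}\hat Z$, so $\|Z(\tau)\|_2\le1/5$. The associated $M$ satisfies

$$\Omega^{-1/2}X\Omega^{-1/2}=(I-Z)^{-1}(I-ZZ^*)(I-Z^*)^{-1}>0.$$

For real $\epsilon$ we have $K>0$, since $|\epsilon|\,\|Q\|_2\le\theta<1$. Thus $Z$ gives the solution in Lemma 3. Likewise $Z^0$ is real and gives $S=K^{1/2}$.

Put $D=Z-Z^0$. Substituting

$$M-S=2\Omega^{1/2}(I-Z)^{-1}D(I-Z^0)^{-1}\Omega^{1/2}$$

into (8) gives

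$$\mathcal E=4\big\langle\operatorname{tr}B^*(I-ZZ^*)^{-1}B\big\rangle,\qquad B=D\,\Omega^{1/2}\big(I-(\hat Z^0)^T\big)^{-1}. \tag{13}$$

#### 2) A relative estimate

For symmetric $Z$, define a second norm by

$$\|Z\|_b^2=\langle\|\Omega^{1/2}Z\|_F^2\rangle=\tfrac12\sum_{k,l,m}\omega_{lm}|Z_{k,lm}|^2.$$

Let $Z_1,Z_2$ lie in the ball, with midpoint $Z_c$. Then $\mathcal N(Z_1)-\mathcal N(Z_2)=-(C+C^T)$, where

$$\Omega^{-1/2}C=\tfrac\epsilon2\cos\tau\,(I-\hat Z_c^T)\,Q\,\Omega^{1/2}(Z_1-Z_2).$$

By (12) and $\omega_{lm}\ge\Omega_l$,

$$\|\mathcal R_p(C+C^T)\|_b^2\le\frac{2|p|^2}{\eta^2}\big\langle\|\Omega^{-1/2}C\|_F^2\big\rangle.$$

The same bound holds for $\mathcal R_0$ without the factor $|p|^2/\eta^2$. Since $\frac35\sqrt2<1$, the maps $\mathcal R_p\mathcal N$ and $\mathcal R_0\mathcal N$ have Lipschitz constants at most $\theta$ and $|\epsilon|\kappa$, respectively, in $\|\cdot\|_b$.

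Let $\mathcal B$ be the multiplier $-ikp/(ikp+\omega_{lm})$. Its modulus is at most $|p|/\eta$, and at least $|p|/\Lambda$ when $k\ne0$. Subtracting the two fixed-point equations gives

$$D=\mathcal R_p\big(\mathcal N(Z)-\mathcal N(Z^0)\big)+\mathcal BZ^0.$$

Put $Z^{\rm lin}=\mathcal R_0\mathcal N(0)$, which has mean zero, and $D^{\rm lin}=\mathcal BZ^{\rm lin}$. The Lipschitz bound for $\mathcal R_0\mathcal N$ gives

$$\|Z^0-Z^{\rm lin}\|_b\le\tfrac43|\epsilon|\kappa\|Z^{\rm lin}\|_b.$$

The two bounds on $\mathcal B$ and the Lipschitz bound for $\mathcal R_p\mathcal N$ then give

$$\|\mathcal BZ^0-D^{\rm lin}\|_b\le\tfrac43\theta\|D^{\rm lin}\|_b,\qquad\|D\|_b\le\tfrac{16}9\|D^{\rm lin}\|_b. \tag{14}$$

The Fourier coefficients of $Z^{\rm lin}$ are $\epsilon A_{lm}/2\omega_{lm}$ at $k=\pm1$. Hence

$$4\|D^{\rm lin}\|_b^2=\tfrac12|\epsilon p|^2\mu_\eta. \tag{15}$$

#### 3) Analytic continuation in the amplitude

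Extend (13) holomorphically by evaluating the starred factors at $\bar\epsilon$. Define

$$f(\epsilon)=\frac{2\mathcal E(\epsilon)}{\epsilon^2|p|^2\mu_\eta}.$$

Since $D=D^{\rm lin}+O(\epsilon^2)$, the function $f$ is holomorphic with $f(0)=1$. It is even, because $\epsilon\mapsto-\epsilon$ amounts to shifting $\tau$ by $\pi$. By (13)–(15), on the disc $\theta\le1/4$,

$$|f|\le\tfrac{25}{24}\big(\tfrac54\big)^2\big(\tfrac{16}9\big)^2<5.15.$$

The Schwarz lemma gives $|f-1|\le6.15\,(4\theta)^2\le100\theta^2$. By (8), this is (4).

For (5), observe that $W_\eta-\frac32W_{2\eta}\le0$ outside $J$. Therefore

$$\int_0^\infty\Gamma\,\big(W_\eta-\tfrac32W_{2\eta}\big)\,d\omega\le\int_J\Gamma W_\eta\,d\omega\le\frac{2\beta}{\eta^2}\,|U\cap J|,$$

where the last step uses Lemma 1. Now apply (4) at $\eta$ and at $2\eta$, noting that $\theta$ decreases as $\eta$ increases. ∎

For the waveforms of Section III-A, steps 1 and 2 are unchanged. They use only the summed norms of the Fourier coefficients and the zero mean of the forcing. Summing over $\pm k$ gives (15) with the stated $\mu_\eta$. Evenness may fail, so the Schwarz lemma gives $|f-1|\le6.15\cdot4\theta\le25\theta$.

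### C. Single-Edge Excitation

**Proof of Lemma 2.** We have $g(z)=\int(\lambda-z^2)^{-1}d\varsigma(\lambda)$, where $\varsigma$ is a positive measure of mass $2$ on $[0,\Omega_{\max}^2]$. In the open first quadrant, Cauchy–Schwarz gives

$$\operatorname{Im}(-1/g)\ge\operatorname{Re}z\operatorname{Im}z.$$

For large $\operatorname{Re}z$ we have $|g|\le1/(2\epsilon)$. The maps $w\mapsto g/(1-\epsilon^2gw/4)$ are then uniform contractions of the disc $|w|\le1/\epsilon$. The continued fraction converges there, with $|G|\le2|g|$.

The recursion $-1/G(z)=-1/g(z)+\frac{\epsilon^2}4G(z+\omega)$ extends $G$ to the left, and gives $\operatorname{Im}(-1/G)\ge\operatorname{Re}z\operatorname{Im}z$. This proves the stated properties.

Given a root $\nu$ of (7), set $y_0=1$ and, for $k\ge1$,

$$y_k=-\tfrac\epsilon2G(\nu+k\omega)\,y_{k-1},\qquad y_{-k}=-\tfrac\epsilon2G(k\omega-\nu)\,y_{1-k}.$$

This sequence decays faster than any exponential. It satisfies

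$$y_k=-\tfrac\epsilon2\,g(\nu+k\omega)\,(y_{k-1}+y_{k+1})$$

for all $k$, the case $k=0$ being (7). Hence

$$\phi(t)=-\tfrac\epsilon2\sum_k(y_{k-1}+y_{k+1})\big(L-(\nu+k\omega)^2\big)^{-1}b\ e^{i(\nu+k\omega)t}$$

is a nonzero solution of (1). So is $\phi(-t)$, and its multiplier is $e^{-2\pi i\nu/\omega}$. ∎

**Proof of Theorem 3.** Put $h=\sqrt{1-x^2}$, $\varrho=\alpha_l/a_{lm}$ and $w_\pm=x\pm\zeta$. Write

$$\nu=\Omega_l+\tfrac12\epsilon a_{lm}w_+,\qquad\omega-\nu=\Omega_m+\tfrac12\epsilon a_{lm}w_-.$$

For $|\zeta-ih|\le h/2$, we have $|w_\pm|\le3/2$, $\nu\in\mathcal D_l$ and $\omega-\bar\nu\in\mathcal D_m$. Also $\nu$ lies in the half-strip of (7). That equation reads $F_+F_-=1$, where

$$F_+=-\frac{2\varrho}{\epsilon G(\nu)},\qquad F_-=-\frac2{\epsilon\varrho\,G(\omega-\nu)}.$$

By (6) and the definition of $\delta$, each factor has the form

$$F_\pm=\frac{w_\pm}{1+e_1w_\pm}+e_2,\qquad|e_1|+|e_2|\le\delta/2.$$

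Since $\delta\le h^2/8\le1/8$, we obtain $|F_\pm-w_\pm|\le5\delta/4$. Hence $|F_+F_--w_+w_-|<4\delta$.

Now $w_+w_--1=-(\zeta^2+h^2)$. On the circle $|\zeta-ih|=r$ with $r=3\delta/h\le3h/8$, its modulus is at least $r(2h-r)>4\delta$. Rouché's theorem gives a root inside this circle, and Lemma 2 completes the proof. ∎

### D. Proof of Theorem 4

On the ring, $\Omega_m=2\sin(\pi m/N)$. Put $z=2\sin\vartheta$. Logarithmic differentiation of $\prod_{m=0}^{N-1}(\Omega_m^2-z^2)=-4\sin^2N\vartheta$ gives

$$g_N(z)=\frac1N\sum_{m=0}^{N-1}\frac{\Omega_m^2}{\Omega_m^2-z^2}=1-\tan\vartheta\,\cot N\vartheta. \tag{16}$$

#### 1) All frequencies and amplitudes on the ring

By compactness, it suffices to show that $\liminf\Gamma>0$ along any sequence with $N\to\infty$ and $(\omega_N,\epsilon_N)\to(\omega,\epsilon)\in\mathcal C$. We first find a root of a limiting version of (7) in which the phases $N\vartheta$ are free. We then show that suitable phases occur often.

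*Choice of a base point.* Off $[-2,2]$, the Riemann sums $g_N$ converge locally uniformly to a function $g_\infty$. Its upper boundary value on $(0,2)$ is $1+i\tan\vartheta$. Let $G_\infty$ be its continued fraction at $(\omega,\epsilon)$, to which the bounds of Lemma 2 apply.

The contraction estimate in Appendix C is uniform in $N$. Applying the recursion finitely many times shows that $G_N\to G_\infty$ locally uniformly on $\{\operatorname{Re}z>2\}\setminus\Sigma$. Here $\Sigma\subset(2,\infty)$ is the bounded set where some denominator vanishes. It can accumulate only at $2$.

Since $\omega<4$, there is an interval of $\nu_*\in(0,\omega)$ for which the numbers $z_k=|\nu_*+k\omega|$ avoid $\Sigma\cup\{2\}$ and satisfy $z_0,z_{-1}<2$. The function

$$\Phi(\nu)=\tfrac{\epsilon^2}4G_\infty(\nu)G_\infty(\omega-\nu)$$

extends continuously to this interval from above. It tends to zero as $\operatorname{Im}\nu\to\infty$. By Schwarz reflection and the identity theorem, its boundary values are not identically $1$. Fix $\nu_*$ with $\Phi(\nu_*+i0)\ne1$.

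*The limiting equation.* Let $\mathcal K=\{k:z_k<2\}$. For $k\in\mathcal K$ and phases $\varphi_k\in\mathbb R/\pi\mathbb Z$, set

$$\tilde g_k(\zeta)=1-\tan\vartheta_k\cot(\varphi_k+c_k\zeta),\qquad\vartheta_k=\arcsin(z_k/2),\quad c_k=(4-z_k^2)^{-1/2}.$$

Form the finite continued fraction $G_+(\zeta)$ from $\tilde g_0,\tilde g_1,\dots$ as in (6). Terminate it with the real number $G_\infty(z_k)$ at the first index outside $\mathcal K$. Form $G_-(\zeta)$ in the same way from $\tilde g_{-1},\tilde g_{-2},\dots$. Both functions preserve the upper half-plane and commute with conjugation. Define

$$\Psi(\zeta,\varphi)=\tfrac{\epsilon^2}4G_+(\zeta)G_-(-\zeta)-1.$$

As $\operatorname{Im}\zeta\to\infty$, $\Psi$ tends to $\Phi(\nu_*+i0)-1\ne0$, uniformly in the phases.

We claim that $\Psi(iy_*,\varphi^*)=0$ for some $y_*>0$ and some $\varphi^*$. Fix $\varphi_k=\vartheta_k$ for $k\ne0,-1$. Then $\tilde g_k(0)=0$ for those $k$, so the tails of both fractions are finite and real at $\zeta=0$.

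For $y\ge0$, the quantity $\frac\epsilon2G_+(iy)$ is a Möbius function of $\xi=e^{2i\varphi_0-2c_0y}$. This Möbius map depends continuously on $y\in[0,\infty]$. It sends the unit disc into the upper half-plane, and onto it when $y=0$. Thus, for $y>0$, the quantity traces a circle as $\varphi_0$ varies. Similarly, $2/(\epsilon G_-(-iy))$ traces a circle in the upper half-plane as $\varphi_{-1}$ varies.

For small $y$, both circles enclose $i$. As $y\to\infty$, they shrink to two points, which are distinct because $\Phi(\nu_*+i0)\ne1$. The distance between their centers minus the sum of their radii therefore changes sign. So the circles touch at some $y_*>0$, which proves the claim.

*Return to the finite ring.* Put

$$\varphi^N(\nu)=\big(N\arcsin(|\nu+k\omega_N|/2)\big)_{k\in\mathcal K}\pmod\pi.$$

Suppose that $N\to\infty$, $\nu\to\nu_*$ and $\varphi^N(\nu)\to\varphi^*$. By (16), the left side of (7) at $\nu+\zeta/N$ converges to $1+\Psi(\zeta,\varphi^*)$, uniformly on $|\zeta-iy_*|\le y_*/2$.

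Hurwitz's theorem now provides a small closed interval $I_*$ around $\nu_*$ and a neighborhood $V$ of $\varphi^*$ with the following property. For large $N$, every $\nu\in I_*$ with $\varphi^N(\nu)\in V$ yields a root $\nu+\zeta/N$ of (7) with $|\zeta-iy_*|\le y_*/2$.

*Equidistribution.* For a nonzero integer vector $(n_k)_{k\in\mathcal K}$, consider

$$h(\nu)=\sum_kn_k\arcsin(|\nu+k\omega|/2).$$

On $I_*$, its derivative is $\sum_k\pm n_k\big(4-(\nu+k\omega)^2\big)^{-1/2}$, with fixed signs. Let $k_0$ be the largest index with $n_k\ne0$, and continue this expression analytically up to $\nu=2-k_0\omega$. Exactly one term becomes unbounded there. Hence the derivative is not identically zero, and it has finitely many zeros in $I_*$.

The corresponding functions $h_N$, formed with $\omega_N$, converge to $h$ in $C^2(I_*)$. Integration by parts away from those zeros gives $\int_{I_*}e^{2iNh_N}d\nu\to0$. By Weyl's criterion, the set $\{\nu\in I_*:\varphi^N(\nu)\in V\}$ has measure at least some $c_1>0$ for large $N$.

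Each root accounts for a set of $\nu$ of length at most $y_*/N$. There are thus at least $c_1N/y_*$ distinct roots, each with imaginary part at least $y_*/(2N)$. Lemma 2 gives $\Gamma\ge c_1/2$. ∎

#### 2) The amplitude threshold

Constants here depend only on $I$. We use the rounding argument of Bambah and Chowla [14].

Let $j$ be the least positive integer with $4\sin(\pi j/N)\ge\omega$. The frequencies

$$\omega_{j+r,\,j-r}=4\sin(\pi j/N)\cos(\pi r/N),\qquad r=0,1,\dots,$$

start within $O(1/N)$ above $\omega$. They cross $\omega$ at some $r=O(\sqrt N)$, with steps of size $O(N^{-3/2})$. So some pair satisfies

$$|\omega-\omega_{lm}|=O(N^{-3/2}),\qquad\Omega_l,\Omega_m=\omega/2+O(N^{-1/2}).$$

The residues of (16) are $\alpha_l=\Omega_l/N$. Hence $|x|\le1/2$ in Theorem 3 once $\epsilon\ge CN^{-1/2}$.

For a small constant $c'$, both $g_N$ and its pole term are bounded on the circle $|z-\Omega_l|=c'/N$, by (16). The maximum principle bounds their difference inside this circle, and the same holds at $\Omega_m$. For $\epsilon\le c$ with $c$ small, the discs of Theorem 3 lie inside these circles.

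Since $3\omega/2>2$ uniformly on $I$, the points $z+k\omega$, $k\ge1$, stay away from $[-2,2]$. Thus $g_N$ is uniformly bounded at these points, and so is $G_N(z+\omega)$ for small $\epsilon$. It follows that $\delta=O(\epsilon)$, and Theorem 3 applies. Enlarging $C$ disposes of small $N$. ∎

#### 3) Higher-dimensional tori

Here $\kappa=R\le1$ and $\Omega_{\max}\le2\sqrt d$. Let the forced edge point in the first coordinate direction. For $t\in[0,1]^d$, put

$$\Omega(t)^2=4\sum_j\sin^2\pi t_j,\qquad w(t)=4\sin^2\pi t_1\le\Omega(t)^2.$$

The measures $\sum a_{lm}^2\omega_{lm}^{-1}\delta_{\omega_{lm}}$ do not depend on the choice of eigenbasis. In the Fourier basis they are Riemann sums. They converge weakly to the image $\mathsf m$, under $(s,t)\mapsto\Omega(s)+\Omega(t)$, of the bounded density

$$\frac{w(s)\,w(t)}{4\,\Omega(s)\Omega(t)\,(\Omega(s)+\Omega(t))}.$$

This density is positive almost everywhere, so $\mathsf m$ has support $[0,4\sqrt d]$.

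Let $\mu^\infty_\eta=\lim_N\mu_\eta$. Choose a nondegenerate compact interval $I'\subset I$ whose endpoints are not atoms of $\mathsf m$. As $\eta\to0$,

$$\eta\int_{I'}\big(\mu^\infty_\eta-\tfrac32\mu^\infty_{2\eta}\big)\,d\omega_0\to\tfrac\pi4\,\mathsf m(I')>0.$$

We can therefore fix $\omega_0\in I'$ and $\eta$ such that $J\subset I$ and $\mu^\infty_\eta>\frac32\mu^\infty_{2\eta}$. For all large $N$ and all small $\epsilon$, the bracket in (5) is then bounded below by a positive constant. Since $\beta\le\operatorname{artanh}(\epsilon)/2\pi$, inequality (5) gives $|U\cap I|\ge c\epsilon$. ∎
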